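# ON AN ABSORBING CLASS OF STATES IN SELF-ORGANIZING MAPS WITH INPUTS ON A CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a chain of $N\ge4$ nodes with vector values, in which the winner and its two neighbors learn. The condition that all angles of the chain are obtuse is known to be nearly absorbing. For linear learning, we construct an open, truly absorbing class of obtuse and ordered states when the inputs lie on a graph in a Hilbert space whose derivative has norm and Dini integral at most $1/60$. This bound does not depend on $N$, the learning rates or the dimension. In finite dimension, with a constant rate and i.i.d. inputs whose law has the arc as its support and charges no hyperplane, the class is entered almost surely from any distinct initial values. Thus strong self-organization extends from scalar inputs to curved inputs. The Dini condition is sharp, and some bound on the turning of the arc is necessary. In contrast, for inner product learning in a cap of the two-dimensional sphere of radius less than $\pi/4$, an input arc with no great-circle piece admits no absorbing class of ordered states.

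2020 *Mathematics Subject Classification.* 68T05, 60J20.

*Key words and phrases.* Self-organizing maps, absorbing state, strong self-organization, Dini condition, inner product learning.

## 1. A mathematical model of self-organizing maps with inputs on a curve

The basic theorem on Kohonen's self-organizing map [10] concerns a chain of nodes with scalar inputs. Monotone states are absorbing, and with a constant learning rate they are reached almost surely; see Cottrell and Fort [3] and Bouton and Pagès [1]. Fort and Pagès [6] call this pair of properties *strong self-organization*.

For vector inputs, the known results are weaker or negative. Flanagan [5] proved that certain organized states can be reached, but such states can be lost again [6, 9], and strong self-organization fails for a chain whose inputs fill a square [6]; see the survey [4]. Hoshino [7, 8] obtained *nearly* absorbing classes in inner product spaces. In particular, he showed in [8], for inner product learning and under positivity assumptions, that an obtuse angle of the chain survives an update at every node except the two at distance $2$ from the winner.

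This paper asks when these two exceptions can be removed. The natural candidates are inputs lying on a curve, which are the data that a chain is meant to represent. The scalar argument does not apply to them, however slight the curvature. Learning moves the node values off the curve, and two consecutive values can be much closer to each other than to the curve.

We use the following model.

(i) The *node set* is $I=\{1,\dots,N\}$ with $N\ge4$, and $N_1(j)=\{i\in I: |i-j|\le1\}$.

(ii) A *model function*, or *state*, is a mapping $m$ from $I$ to a real Hilbert space $H$. We put $e_i=m(i+1)-m(i)$. The *reversal* of $m$ is $\bar m(i)=m(N+1-i)$.

(iii) The *inputs* $x_0,x_1,\dots$ belong to a set $X\subset H$.

(iv) An input $x$ determines a set $M(m,x)$ of *winners*. The nodes in $\bigcup_{j\in M(m,x)}N_1(j)$ are updated by one of the rules below, and the other nodes keep their values. This defines the updated state $m'$, and hence $m_{t+1}$ from $m_t$ and $x_t$.

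(a) *Linear learning*, with $0<\alpha<1$ and $q=1-\alpha$:
$$M(m,x)=\operatorname*{argmin}_{i\in I}\|m(i)-x\|,\qquad m'(i)=q\,m(i)+\alpha x. \tag{1.1}$$

(b) *Inner product learning*, with $\alpha>0$:
$$M(m,x)=\operatorname*{argmax}_{i\in I}\langle m(i),x\rangle,\qquad m'(i)=\frac{m(i)+\alpha x}{\|m(i)+\alpha x\|}. \tag{1.2}$$

A nonempty class of states is *absorbing* if no input in $X$ takes a state out of it. A state is *obtuse* if it satisfies the condition of [8],
$$\langle m(i-1)-m(i),\,m(i+1)-m(i)\rangle<0,\qquad i=2,\dots,N-1. \tag{1.3}$$

Let $X=\gamma([0,L])$ be an *arc*, that is, let $\gamma$ be continuous and injective. We call $m$ *ordered* if, after replacing $m$ by $\bar m$ if necessary, there are $0=\beta_0<\beta_1<\dots<\beta_N=L$ such that
$$M(m,\gamma(u))=\{i\}\quad\text{for }\beta_{i-1}<u<\beta_i,\ i\in I.$$
In an ordered state the winner, where it is unique, is a monotone function of $u$.

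A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Our geometric assumption is the following.

**Condition (D).** $H=\mathbb R\oplus H_0$ and $X=\gamma([0,L])$, where $\gamma(u)=(u,f(u))$ and $f:[0,L]\to H_0$ is of class $C^1$. For some modulus $\omega$ and all $u,v\in[0,L]$,
$$\|f'(u)\|\le\sigma,\qquad \|f'(u)-f'(v)\|\le\omega(|u-v|),\qquad \int_0^L\frac{\omega(r)}r\,dr\le\sigma,\qquad\text{where }\sigma=\frac1{60}.$$

For statements about random inputs we assume the following.

**Condition (R).** $H=\mathbb R^d$, the rate $\alpha$ is constant, and the values of $m_0$ are distinct. The inputs are independent with a common law $\mu$, which has compact support $X$ and gives mass zero to every affine hyperplane.

For linear learning, Theorem 2.1 gives an absorbing class of obtuse, ordered states under (D). Theorem 3.1 shows that it is entered almost surely under (D) and (R). To our knowledge, this is the first theorem of strong self-organization for chains of arbitrary length with inputs on a curved arc. Theorem 4.1 shows that the three features of (D), namely a thin input set, bounded turning and the Dini condition, cannot be dropped. Theorem 5.1 shows that the normalization in (1.2) destroys absorption on curved arcs in a small spherical cap.

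We use two earlier ideas. One is the geometric view of a linear update as a contraction toward the input; compare Budinich and Taylor [2]. The other is to steer the process by finite input sequences of positive probability, as in [1, 3, 5, 6].

**Example 1.** If $\|f''\|\le\kappa$, $f'$ vanishes somewhere and $\kappa L\le1/60$, then (D) holds with $\omega(r)=\kappa r$. For instance, a short initial piece of the curve $(u,u^2,\dots,u^d)$ satisfies (D). It meets each hyperplane in finitely many points, so every atomless law with this support is allowed in (R). □

## 2. An absorbing class of states under linear learning

Assume (D). For $m(i)=(u_i,y_i)$ with $0\le u_i\le L$, define the *height* $h_i=\|y_i-f(u_i)\|$. Put
$$K=\{(s,y)\in H: 2\|y\|<s\},\qquad \Omega(w)=18\,w\int_0^w\frac{\omega(r)}r\,dr\quad(0\le w\le L).$$
The set $K$ is an open convex cone, and any two of its elements have a positive inner product. It contains $\gamma(v)-\gamma(u)$ whenever $u<v$.

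Let $\mathcal A$ be the class of states such that
$$m(1)-\gamma(0),\ e_1,\ \dots,\ e_{N-1},\ \gamma(L)-m(N)\in K, \tag{2.1}$$
and, for all consecutive nodes $a$, $b=a+1$, $c=a+2$,
$$3(u_c-3h_c)-(u_a+h_a)-2(u_b+h_b)>\Omega(u_c-u_a), \tag{2.2}$$
$$(u_c-h_c)+2(u_b-h_b)-3(u_a+3h_a)>\Omega(u_c-u_a). \tag{2.3}$$

Condition (2.1) implies $0<u_1<\dots<u_N<L$. Conditions (2.2) and (2.3) compare the heights with the sum of two consecutive gaps, so a single gap may be arbitrarily small. The term $\Omega$ pays for the height that three nodes can gain while they contract through many scales.

**Theorem 2.1.** *Consider linear learning (1.1) under condition (D). Then $\mathcal A$ has the following properties.*

(a) *It is open and contains every state $m(i)=\gamma(u_i)$ with $0<u_1<\dots<u_N<L$.*

(b) *Every state in $\mathcal A$ is obtuse and ordered.*

(c) *If $m\in\mathcal A$, then $m'\in\mathcal A$ for every $x\in X$ and every $\alpha\in(0,1)$.*

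Note that $\mathcal A$ does not depend on $\alpha$. The theorem therefore covers rates that vary with time and arbitrary input sequences in $X$, including those drawn from a finite data set.

The substitution $u\mapsto L-u$, $i\mapsto N+1-i$ preserves (D) and (2.1), and interchanges (2.2) and (2.3). Thus each estimate below has a *mirror form*. For an input $x=\gamma(u)$, write $m(i)-x=(s_i,v_i)$. Then
$$s_i=u_i-u,\qquad \|v_i\|\le h_i+\sigma|s_i|. \tag{2.4}$$

**Lemma 2.2.** *Let $m\in\mathcal A$ and $x\in X$.*

(a) *If $i>j$ and $\|m(j)-x\|\le\|m(i)-x\|$, then $s_i+h_i\ge(1-\sigma)|s_i|$.*

(b) *If $\|m(j)-x\|\le\|m(j+1)-x\|$ and $D=\max(|s_j|,|s_{j+1}|)$, then*
$$(s_j+h_j)+2(s_{j+1}+h_{j+1})\ge(1-3\sigma)D. \tag{2.5}$$
*If in addition $j+2\le N$, then*
$$3(s_{j+2}-3h_{j+2})>(1-3\sigma)D,\qquad m(j+2)-x\in K. \tag{2.6}$$

*Proof.* If $(s,v)$ has a nonnegative inner product with some element of $K$, then
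$$s\ge-\tfrac12\|v\|,\qquad\text{and hence}\qquad s+\|v\|\ge|s|. \tag{2.7}$$
In (a) we have $\langle m(i)-x,m(i)-m(j)\rangle\ge0$ and $m(i)-m(j)\in K$. So (a) follows from (2.7) and (2.4).

In (b) we have $\langle m(j)+m(j+1)-2x,e_j\rangle\ge0$. By (2.7) and (2.4),
$$s_j+s_{j+1}+h_j+h_{j+1}\ge|s_j+s_{j+1}|-2\sigma D.$$
Adding (a) for $i=j+1$ and using $|s_j+s_{j+1}|+|s_{j+1}|\ge D$, we get (2.5).

The left side of (2.2) is unchanged when each $u_i$ is replaced by $s_i$. Hence (2.2) and (2.5) give the inequality in (2.6). In particular $s_{j+2}>3h_{j+2}$, and so $\|v_{j+2}\|<(\frac13+\sigma)s_{j+2}<\frac12s_{j+2}$. □

*Proof of Theorem 2.1.* Since $\omega(r)/r$ is nonincreasing, $\omega(L)\le\sigma$. The derivative
$$\Omega'(w)=18\int_0^w\frac{\omega(r)}r\,dr+18\,\omega(w)$$
is nondecreasing, so $\Omega$ is convex. Moreover,
$$0\le\Omega'\le36\sigma,\qquad \Omega(w)\le\tfrac3{10}w,\qquad \Omega(qw)\le q\,\Omega(w)-18\,\alpha q\,w\,\omega(w). \tag{2.8}$$
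The last inequality follows from $\int_{qw}^w\omega(r)r^{-1}dr\ge\alpha\,\omega(w)$.

(a) The defining conditions are open. If all heights vanish and the $u_i$ increase, the left sides of (2.2) and (2.3) are at least $u_c-u_a$. This exceeds $\Omega(u_c-u_a)$.

(b) By (2.1), $\langle e_{i-1},e_i\rangle>0$, which is (1.3). Also by (2.1), the function
$$\|m(i)-\gamma(u)\|^2-\|m(i+1)-\gamma(u)\|^2=\langle2\gamma(u)-m(i)-m(i+1),e_i\rangle$$
is strictly increasing in $u$, negative at $0$ and positive at $L$. Let $\beta_i$ be its zero.

Suppose that $\beta_b\le\beta_a$ for consecutive nodes $a,b,c$. Put $x=\gamma(\beta_a)$ and $w=u_c-u_a$. Both $m(a)$ and $m(c)$ are at least as close to $x$ as $m(b)$ is. By (2.6) and its mirror form, $m(c)-x$ and $x-m(a)$ lie in $K$. Hence $\|v_a\|+\|v_c\|<w/2$, and (2.1) gives
$$2\|v_b\|\le\|v_a\|+\|v_c\|+w/2<w.$$
On the other hand, (2.7) gives $s_a+s_b\ge-\frac12\|v_a+v_b\|$ and $s_b+s_c\le\frac12\|v_b+v_c\|$. Subtracting, we obtain $w<3w/4$, a contradiction.

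Thus $\beta_1<\dots<\beta_{N-1}$, and $m$ is ordered. It also follows that each input has either one winner or two adjacent winners.

(c) Suppose the winners are $j$ and $j+1$. Three consecutive nodes cannot include both $j-1$ and $j+2$, so on them the update agrees with the update of $N_1(j)$ alone or of $N_1(j+1)$ alone. It therefore suffices to treat the update of $N_1(j)$ for one winner $j$.

The vectors $e_{j-1}$ and $e_j$ are multiplied by $q$. By (2.6),
$$e'_{j+1}=q\,e_{j+1}+\alpha\,(m(j+2)-x)\in K,$$
and $e'_{j-2}\in K$ by the mirror form. If node $1$ is updated, then
$$m'(1)-\gamma(0)=q(m(1)-\gamma(0))+\alpha(x-\gamma(0))\in K,$$
and node $N$ is treated in the same way. Thus $m'$ satisfies (2.1).

By symmetry, it remains to prove (2.2) for $m'$. For an updated node $i$ we have $s_i'=qs_i$ and
$$y_i'-f(u_i')=q\,(y_i-f(u_i))+\alpha q\,s_i\,(A_1-A_2).$$
Here $A_1$ is the average of $f'$ between $u_i'$ and $u_i$, and $A_2$ is its average between $u$ and $u_i'$; the last term is absent if $s_i=0$. Therefore
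$$h_i'\le qh_i+\alpha q\,|s_i|\,\omega(|s_i|)\le qh_i+\alpha\sigma|s_i|. \tag{2.9}$$

Fix consecutive nodes $a,b,c$, and put
$$w=s_c-s_a,\qquad S=3(s_c-3h_c)-(s_a+h_a)-2(s_b+h_b).$$
Let $w',S'$ be the corresponding quantities for $m'$. We know that $S>\Omega(w)$, and we must show that $S'>\Omega(w')$. There are five cases in which one of the three nodes is updated.

(i) When $j=a-1$, only $a$ is updated. By (2.9) and Lemma 2.2(a),
$$S'-S\ge\alpha(s_a+h_a)-\alpha\sigma|s_a|\ge\alpha(1-2\sigma)|s_a|.$$
By (2.8), $\Omega(w')-\Omega(w)\le36\sigma\alpha|s_a|$. The claim follows since $38\sigma<1$.

(ii) When $j=a$, the nodes $a,b$ are updated. With $D=\max(|s_a|,|s_b|)$, (2.9) and (2.5) give $S'-S\ge\alpha(1-6\sigma)D$. Also $\Omega(w')-\Omega(w)\le36\sigma\alpha D$, and $42\sigma<1$.

(iii) When $j=b$, all three nodes are updated and $w'=qw$. We first show that
$$|s_a|,\ |s_b|,\ |s_c|\le\tfrac65w.$$
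This is clear if $u_a\le u\le u_c$. If $u>u_c$, Lemma 2.2(a) gives $h_c\ge(2-\sigma)|s_c|$, while (2.2) gives $9h_c<3w$. Hence $|s_c|<w/5$, and the bound follows. The case $u<u_a$ is the mirror form.

By concavity, $|s_i|\,\omega(|s_i|)\le\frac{36}{25}w\,\omega(w)$ for $i=a,b,c$. The first inequality in (2.9) and the last one in (2.8) now give
$$S'\ge qS-12\cdot\tfrac{36}{25}\,\alpha q\,w\,\omega(w)>q\,\Omega(w)-18\,\alpha q\,w\,\omega(w)\ge\Omega(w').$$

(iv) When $j=c$, the nodes $b,c$ are updated. Put $D=\max(|s_b|,|s_c|)$. The mirror form of (2.6) gives $s_a<0$ and $|s_a|-3h_a>\frac{19}{60}D$. By (2.9),
$$S'\ge qS+\alpha(|s_a|-h_a)-11\alpha\sigma D.$$
Since $w'=qw+\alpha|s_a|$, convexity and (2.8) give $\Omega(w')\le q\,\Omega(w)+\frac3{10}\alpha|s_a|$. Hence
$$S'-\Omega(w')>\alpha\Big(\tfrac7{10}|s_a|-h_a-\tfrac{11}{60}D\Big)\ge\alpha\Big(\tfrac7{10}\cdot\tfrac{19}{60}-\tfrac{11}{60}\Big)D\ge0.$$

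(v) When $j=c+1$, only $c$ is updated. The mirror form of Lemma 2.2(a) gives $h_c-s_c\ge(1-\sigma)|s_c|$. So
$$S'-S\ge3\alpha(3h_c-s_c)-9\alpha\sigma|s_c|\ge\alpha(3-12\sigma)|s_c|,$$
whereas $\Omega(w')-\Omega(w)\le36\sigma\alpha|s_c|$.

In every case $S'>\Omega(w')$, and therefore $m'\in\mathcal A$. □

## 3. Almost sure entrance into the absorbing class

Learning commutes with reversal, so $\mathcal A^*=\{m: m\in\mathcal A\text{ or }\bar m\in\mathcal A\}$ is also absorbing. The next theorem shows that random inputs find this class.

**Theorem 3.1.** *Consider linear learning (1.1) under conditions (D) and (R). Let $B$ be a closed ball containing $X$ and the initial values, and let $\tau=\inf\{t:m_t\in\mathcal A^*\}$. There are $C,c>0$, depending only on the arc with its modulus and on $\mu,N,\alpha,B$, such that*
$$P(\tau>t)\le Ce^{-ct}\qquad(t\ge0).$$
*In particular, $\tau$ is almost surely finite, and $m_t$ is obtuse and ordered for all $t\ge\tau$.*

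Note that the initial values need not be near $X$, so many nodes may win no input at first.

The three lemmas below assume (1.1) and (R), but not (D). Let $\mathcal M$ be the set of injective maps $I\to B$. Starting from $\mathcal M$, almost surely every winner is unique and every $m_t$ lies in $\mathcal M$. We write $B(x,r)$ for an open ball and put
$$C_j(m)=\{x\in\mathbb R^d:M(m,x)=\{j\}\}.$$

The first lemma passes the ability to win from a node to one of its neighbors.

**Lemma 3.2.** *Let $U$ be an open ball and $p>0$. There are $p',\delta>0$, and for each $\eta>0$ there are $n\in\mathbb N$ and $p''>0$, with the following property. Let $m_0\in\mathcal M$, let $j,k$ be adjacent nodes, and let $\mu(C_j(m_0)\cap U)\ge p$. Then, with probability at least $p''$, all of the following hold.*

(a) *Node $j$ is the unique winner of the first $n$ inputs, and $m_n(i)\in U$ for $i\in N_1(j)$.*

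(b) *Some node $l$ adjacent to $j$ satisfies $\mu(C_l(m_n)\cap U)\ge p'$ and, if $2l-j\in I$,*
$$\|m_n(j)-m_n(l)\|\le\eta\,\|m_n(2l-j)-m_n(l)\|.$$

(c) *One can take $l=k$ if $j$ has no other neighbor, or if its other neighbor $k'$ satisfies*
$$\|m_0(k')-m_0(j)\|\le\delta\,\|m_0(k)-m_0(j)\|.$$

*Proof.* Let $\theta(r)$ be the supremum of the $\mu$-measures of closed $r$-neighborhoods of hyperplanes. By compactness and (R), $\theta(r)\to0$ as $r\to0$. Choose $r>0$ with
$$N\theta(4r)+\mu\{x\in U:B(x,4r)\not\subset U\}\le p/2.$$
Cover $X$ by $Q$ Borel sets of diameter at most $r$, and put $p'=p/(8Q)$. Choose $\rho\in(0,r)$ with $\theta(\rho)\le2p'$, and put $\delta=\rho/(4r)$. These constants do not depend on $m_0$ or $\eta$.

The set of $x\in X$ with $B(x,4r)\subset C_j(m_0)\cap U$ has measure at least $p/2$. So it has a subset $G$ of diameter at most $r$ and measure at least $4p'$. Let $v$ be the unit vector in the direction of $m_0(k)-m_0(j)$. Choose $x\in G$ with $\langle x,v\rangle<\inf_{y\in G}\langle y,v\rangle+\rho$. Then
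$$E=\{y\in G:\langle y-x,v\rangle>\rho\}$$
has measure at least $4p'-\theta(\rho)\ge2p'$. Also $\|m_0(i)-x\|\ge4r$ for $i\ne j$, because $m_0(i)\notin C_j(m_0)$.

Put $\zeta=\min(\rho/8,r\eta/2)$. Choose $n$ with $q^n\operatorname{diam}B\le\zeta$, and put $\kappa=q^n\zeta$. Consider the event that the first $n$ inputs lie in $B(x,\kappa)$. Its probability is at least
$$p''=\inf_{z\in X}\mu(B(z,\kappa))^n,$$
which is positive by compactness.

Suppose that $j$ was the unique winner of the first $t$ inputs. Then
$$m_t(i)=x+q^t(m_0(i)-x)+z_t\qquad(i\in N_1(j)), \tag{3.1}$$
where $\|z_t\|\le\kappa$ and $z_t$ does not depend on $i$. For $t<n$, the point $x+q^{-t}(x_t-x-z_t)$ lies in $B(x,4r)\subset C_j(m_0)$. So $j$ beats its neighbors for the input $x_t$.

It also beats each $i\notin N_1(j)$. Indeed, $m_t(j)$ is a convex combination of $m_0(j)$ and earlier inputs, and all these points are closer to $x_t$ than $m_0(i)$ is. By induction, (3.1) holds for $t=n$. Hence $\|m_n(i)-x\|\le2\zeta$ for $i\in N_1(j)$, which proves (a).

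A point $y\in E$ is within $2r$ of the values $m_n(i)$, $i\in N_1(j)$, and at least $3r$ away from the other values. Suppose that $i\in N_1(j)$ and that $m_0(k)-m_0(i)$ is a positive multiple of $v+z$ with $\|z\|\le\delta$. By (3.1), so is $m_n(k)-m_n(i)$. Moreover,
$$\Big\langle y-\tfrac12\big(m_n(k)+m_n(i)\big),\,v+z\Big\rangle\ge\rho-2\zeta-2r\delta>0.$$
Thus $k$ beats $i$ at $y$. This applies to $i=j$, and under the hypothesis of (c) also to $i=k'$.

Apart from a hyperplane, $E$ is therefore covered by the sets $C_l(m_n)$ with $l$ adjacent to $j$, and in case (c) it lies in $C_k(m_n)$. This gives the lower bound $p'$. Finally, the two distances in (b) are at most $4\zeta$ and at least $3r$, respectively. □

Call a state $m^*$, not necessarily injective, *accessible* if for each neighborhood $\mathcal O$ of $m^*$ there are $n$ and $p>0$ such that
$$P(m_t\in\mathcal O\text{ or }\bar m_t\in\mathcal O\text{ for some }t\le n)\ge p\qquad\text{for all }m_0\in\mathcal M.$$
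By the Markov property, the first such visit then has an exponential tail, uniformly in $m_0$. Likewise, there are almost surely infinitely many visits.

Limits of accessible states are accessible. If $m^*$ is accessible and $x\in X$ has a unique winner, then the updated state is accessible, because the update is continuous near $(m^*,x)$ and $x$ lies in the support of $\mu$.

**Lemma 3.3.** *For all $a,b\in X$, the state $(a,b,\dots,b)$ is accessible.*

*Proof.* Let $U$ be an open ball centered in $X$. With the constants of Lemma 3.2, define
$$p_1=\mu(U)/N,\qquad p_{s+1}=p'(p_s),\qquad \eta_s=\delta(p_{s+1}).$$
Every $m\in\mathcal M$ has a node $j_1$ with $\mu(C_{j_1}(m)\cap U)\ge p_1$. At stage $s$, apply Lemma 3.2 with $j=j_s$, $p=p_s$ and $\eta=\eta_s$, and put $j_{s+1}=l$.

We do not control the direction of the first step. After it, (b) and (c) allow us to make the sequence $j_s$ keep its direction until it reaches an end of $I$, and then turn back. Stage $s$ puts the values on $N_1(j_s)$ into $U$ and changes no other value. Up to $2N$ stages take a bounded time and have probability bounded below, uniformly in $m$.

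First use this walk with $U=B(a,\varepsilon)$ to put all values into $B(a,\varepsilon)$. Then start a new walk with $U=B(b,\varepsilon)$. By reversal we may assume that $j_2=j_1+1$.

If $j_1\le2$, stop after the stage at node $N-2$. Exactly the nodes $1,\dots,N-1$ have then been moved into $B(b,\varepsilon)$. If $j_1\ge3$, go on to node $N$ and come back to node $3$. Exactly the nodes $2,\dots,N$ have then been moved. In both cases, the state or its reversal is within $\varepsilon$ of $(a,b,\dots,b)$ at every node. □

**Lemma 3.4.** *There are numbers $\lambda_1<\dots<\lambda_N$ with $\lambda_3=0$, depending only on $N$ and $\alpha$, with the following property. Let $X$ be an arc with a $C^1$ parametrization $\gamma$, and let $u_0$ be an interior parameter with $\gamma'(u_0)\ne0$. Then for small $s>0$ there are accessible states $m^s$ with*
$$m^s(i)=\gamma(u_0)+s\lambda_i\gamma'(u_0)+o(s)\qquad(s\to0).$$

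*Proof.* On the real line, start from $(0,1,\dots,1)$. For $k=1,\dots,N-2$, present the current value of node $k$ as the input. By induction, the state before step $k$ satisfies
$$m(1)<\dots<m(k)<m(k+1)=\dots=m(N).$$
So every winner is unique, and the final state is strictly increasing. Translate the whole construction so that the final value of node $3$ is $0$, and call the final values $\lambda_i$.

Now replace each initial value and each input $\xi$ by $\gamma(u_0+s\xi)$. The initial state is accessible by Lemma 3.3. Linear learning commutes with similarities, and $(\gamma(u_0+s\xi)-\gamma(u_0))/s\to\xi\gamma'(u_0)$. Hence the winners are unchanged for small $s$, and the final state has the required form. □

*Proof of Theorem 3.1.* Take $m^s$ from Lemma 3.4 with $u_0=L/2$. Since $\gamma'(u_0)\in K$, condition (2.1) holds for small $s$. All heights are $o(s)$, while each $w=u_c-u_a$ is of order $s$. So the left sides of (2.2) and (2.3) are at least $w-o(s)>\frac3{10}w\ge\Omega(w)$.

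Thus the open set $\mathcal A$ contains an accessible state, and this gives the estimate for $\tau$. The last assertion follows from Theorem 2.1. □

## 4. Necessity of the conditions on the input set

The accessible states of Section 3 also show how order is lost when the geometric assumptions fail.

**Theorem 4.1.** *Consider linear learning (1.1) under condition (R).*

(a) *If $X$ contains the vertices of an acute triangle, then almost surely $m_t$ fails to be obtuse for infinitely many $t$.*

(b) *If $X$ is a $C^1$ arc and $\langle\gamma'(u),\gamma'(v)\rangle<0$ for some $u,v$, then almost surely $m_t$ fails to be ordered for infinitely many $t$.*

(c) *Let $X\subset\mathbb R^2$ be the graph of a strictly convex $C^1$ function $f$ on $[-\ell,\ell]$, with $f(0)=f'(0)=0$ and*
$$\int_0^\ell\frac{f'(u)-f'(-u)}u\,du=\infty. \tag{4.1}$$
*Then almost surely, for infinitely many $t$, $m_t$ is neither obtuse nor ordered.*

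Note that (a) applies to every input set with an interior point when $d\ge2$, in agreement with [6].

Part (c) shows that the Dini condition is the exact threshold among moduli. If $\int_0^1\omega(r)r^{-1}dr<\infty$, then every graph whose derivative has modulus $\omega$ and vanishes at $0$ satisfies (D) on a short interval around $0$. If the integral diverges, put
$$f(u)=\frac12\int_0^{|u|}\omega(r)\,dr.$$
Then $f'$ has modulus $\omega$, and (c) applies for every sufficiently small $\ell$. Hence strong self-organization fails on arcs of arbitrarily small slope.

*Proof.* In each case it suffices to find an accessible state with a neighborhood on which the stated property fails. We use the following fact. If $x$ has the unique winner $j$, then repeating $x$ keeps $j$ as the unique winner and contracts the values on $N_1(j)$ homothetically toward $x$.

(a) Let $a,b,c\in X$ form an acute triangle in which $ac$ is a shortest side. Start from $(a,b,\dots,b)$ and present $a$ repeatedly. Since $\langle c-a,b-a\rangle>0$, node $2$ eventually becomes the unique winner of $c$.

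Now present $c$ a number $n$ of times. Then $m(1)$ lies on the open segment $ac$, and $e_1,e_2$ are positive multiples of $b-a$. So node $1$ is the unique winner of $a$. Repeating $a$ indefinitely and then letting $n\to\infty$, we see that $(a,a,c,b,\dots,b)$ is accessible. Its angle at node $3$ is acute.

(b) We may take $u<v$ to be interior parameters. Put $\psi(r)=\langle\gamma(r)-\gamma(v),\gamma'(v)\rangle$. At the supremum of $\{r<v:\psi'(r)<0\}$ the function $\psi$ is negative. Hence there is an interior parameter $r<v$ with $\psi(r)<0$ and $\psi'(r)<0$.

Take $m^s$ from Lemma 3.4 with $u_0=v$. For small $s$, node $1$ is the unique winner of $\gamma(r)$, node $3$ is the unique winner of $\gamma(v)$, and $\langle e_1,\gamma'(r)\rangle<0$. Fix such an $s$, and choose $r_-<r<r_+<v$ with $r_\pm$ sufficiently close to $r$.

After many presentations of $\gamma(r)$, the unique winners of $\gamma(r_-),\gamma(r_+),\gamma(v)$ are $2,1,3$. This sequence is not monotone, and it is the same for all nearby states.

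(c) Write $\gamma(u)=(u,f(u))$, $a=\gamma(-\ell)$ and $b=\gamma(-\ell/4)$. By convexity, $\|b\|\le\|a\|/4$, so $b$ is closer to $0$ than to $a$. Choose $Y>0$ so large that
$$z=(\lambda_4-\alpha\lambda_2,\ \alpha Y)\quad\text{satisfies}\quad\langle z,a\rangle>0,\quad\langle z,b\rangle>0. \tag{4.2}$$
Choose $c>0$ with $4c<\min(-\lambda_2,\lambda_4)$. Start from the state $m_0=m^s$ of Lemma 3.4 with $u_0=0$. All error terms below refer to $s\to0$.

Present the inputs $x_k=\gamma(\xi_k)$, where $\xi_k=cs(-q)^{k+1}$. As long as node $3$ has won every input, we have
$$\frac{m_k(i)}{sq^k}=\frac{m^s(i)}s+(Z_k,Y_k)\qquad(i=2,3,4),$$
where
$$Z_k\in\{0,-\alpha c\},\qquad Y_k=\alpha c\sum_{l<k}\frac{f(\xi_l)}{|\xi_l|}.$$
By convexity, $f(\xi)/|\xi|\ge\frac12|f'(\xi/2)|$. Since $|f'|$ is monotone on each side of $0$, comparison with (4.1) shows that the series diverges for every $s$. Its terms tend to $0$ uniformly as $s\to0$. Let $n$ be the first index with $Y_n\ge Y$. Then $Y_n\to Y$ and $n\to\infty$ as $s\to0$.

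We check by induction that node $3$ wins $x_k$ for all $k<n$ when $s$ is small. Uniformly in $k<n$,
$$\frac{m_k(i)-x_k}{sq^k}=(\lambda_i+W_k,\,Y_k)+o(1)\qquad(i=2,3,4),$$
where $|W_k|\le2c$ and $0\le Y_k<Y$. So node $3$ beats nodes $2$ and $4$. Also, $m_k(3)$ is a convex combination of $m^s(3)$ and the inputs, so $\|m_k(3)-x_k\|\le2cs+o(s)$. The values of the nodes outside $N_1(3)$ are at least $3cs$ away from $x_k$. This completes the induction.

Next present $x=\gamma(sq^n(\lambda_2+Z_n))$ once. We have
$$m_n(i)-x=sq^n\big((\lambda_i-\lambda_2,\,Y)+o(1)\big)\qquad(i=2,3,4).$$
Since $q^n\to0$, node $2$ wins, and node $3$ is closer to $x$ than node $4$ is. The updated state satisfies
$$e_3=sq^n(z+o(1)),\qquad m(1)=s(q\lambda_1,0)+o(s).$$
Its values at nodes $2,3,4$ are $o(s)$, and $m(i)=s(\lambda_i,0)+o(s)$ for $i\ge5$. Hence node $1$ is the unique winner of $a$.

Finally, present $a$ many times, so that $m(1)$ and $m(2)$ are close to $a$. By (4.2), $\langle m(2)-m(3),e_3\rangle>0$, so the state is not obtuse. Again by (4.2), node $4$ beats node $3$ at $b$. Thus the successive points $a,b,x$ of the arc have the unique winners $1,4,3$, and the state is not ordered. Both failures persist in a neighborhood. □

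## 5. Absence of ordered absorbing classes under inner product learning

We now return to the learning rule of [8]. Let $V$ be a closed cap of angular radius less than $\pi/4$ in the unit sphere of $\mathbb R^3$. All inner products of points of $V$ are positive. So, for values and inputs in $V$, the nearly absorbing property [8, Theorem 3.1] holds at every step with a unique winner.

**Theorem 5.1.** *Consider inner product learning (1.2) with a constant $\alpha>0$ and values in $V$. Let $X\subset V$ be an arc, no subarc of which lies in a great circle. Then every ordered state is taken to a state that is not ordered by some finite sequence of inputs. In particular, no class of ordered states is absorbing.*

Note that a sufficiently short arc of a small circle satisfies both this hypothesis and (D). For the same inputs, linear learning then has an absorbing class of ordered states, and inner product learning has none. The reason is that normalization contracts more strongly along the direction of motion than across it.

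*Proof.* Distances are measured on the sphere. For $x,y\in V$ at distance $\theta$, put
$$R=\|y+\alpha x\|,\qquad F_x(y)=\frac{y+\alpha x}R.$$
The map $F_x$ moves $y$ along the great circle toward $x$, to the distance $\arctan\big(\sin\theta/(\alpha+\cos\theta)\big)$. Its derivatives along and across this circle are
$$\frac{1+\alpha\cos\theta}{R^2}\qquad\text{and}\qquad\frac1R. \tag{5.1}$$
Both are positive and at most $(1+\alpha^2)^{-1/2}$, and the first is strictly smaller than the second when $\theta>0$. So $F_x$ is an injective contraction of $V$ that preserves the order of distances to $x$. As before, repeating an input with the unique winner $j$ keeps this winner and brings the values on $N_1(j)$ toward the input.

Suppose, for a contradiction, that $m$ and all states obtainable from it are ordered.

(i) *The first two nodes can be steered freely.* Choose $x^1\in X$ with the unique winner $1$, and put
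$$10\rho=\min_{i\ge3}\operatorname{dist}(m(i),x^1)>0.$$
Let $U$ be the open cap with center $x^1$ and radius $\rho$, and let $Y\subset U$ be a compact subarc of $X$. Repeat $x^1$ until $m(1),m(2)\in U$.

The resulting state is ordered, so some $x^4\in X$ has the unique winner $4$. The triangle inequality gives $\operatorname{dist}(x^1,x^4)\ge9\rho/2$. Choose $\zeta\in(0,\rho)$ with
$$2\zeta<\min_{y\in Y}\operatorname{dist}(F_y(x^4),x^4).$$
Repeat $x^4$ until the values on $N_1(4)$ are within $\zeta$ of $x^4$.

Now every $y\in Y$ has its winners in $\{1,2\}$. Whichever of them wins, presenting $y$ applies $F_y$ to both $m(1)$ and $m(2)$, and they stay in $U$. If node $3$ is also moved, it ends at a distance greater than $\zeta$ from $x^4$. So node $4$ is still the unique winner of $x^4$. Repeating $x^4$ brings node $3$ back without moving nodes $1$ and $2$.

We can therefore apply any finite composition of the maps $F_y$, $y\in Y$, to the two distinct points $m(1),m(2)$. Afterwards the winner of $y\in Y$ is $2$ if $\langle e_1,y\rangle>0$, and $1$ if $\langle e_1,y\rangle<0$. It suffices to make these signs alternate at three successive points of $Y$.

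(ii) *Choice of a great circle.* Project $V$ centrally onto a plane, so that great circles become lines. Choose noncollinear points $y_1,y_2,y_3\in Y$. Applying $F_{y_3}F_{y_2}F_{y_1}^n$ with $n$ large puts $m(1)$ and $m(2)$ in the interior of their triangle. Since $Y$ contains no segment, there is a point $p\notin Y$ strictly between $m(1)$ and $m(2)$.

The point $p$ is interior to the convex hull of $Y$. So a continuous argument of $y-p$, $y\in Y$, ranges over an interval of length greater than $\pi$. Choose $\theta_0$ such that $\theta_0$ and $\theta_0+\pi$ are interior to this interval, and such that the line through $p$ with direction $\theta_0$ does not contain $m(1)$.

This line strictly separates $m(1)$ from $m(2)$. By the intermediate value theorem, it contains two distinct points $a,b\in Y$, and three successive points of $Y$ lie on alternating sides of it.

Return to the sphere, and let $\nu$ be a unit normal of the plane spanned by $a$ and $b$. Then $\langle\nu,\cdot\rangle$ has alternating signs at three successive points of $Y$. We choose the sign of $\nu$ so that
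$$\langle\nu,m(1)\rangle<0<\langle\nu,m(2)\rangle. \tag{5.2}$$

(iii) *The vector $e_1$ turns toward $\nu$.* The contraction $G=F_bF_a$ maps the great-circle arc $ab$ into itself, and its fixed point $z$ lies strictly between $a$ and $b$. By (5.1), its derivatives at $z$ along and across the circle satisfy $0<\lambda_\parallel<\lambda_\perp<1$.

For $y\in V$, put $n_k=\langle\nu,G^k(y)\rangle$, and let $s_k$ be the longitude of $G^k(y)$ along the circle, measured from $z$. Since $\nu$ is orthogonal to $a$ and $b$, we have $n_{k+1}=g(G^k(y))\,n_k$ for a smooth positive function $g$ with $g(z)=\lambda_\perp$. As $G^k(y)\to z$ exponentially fast,
$$\lambda_\perp^{-k}n_k\to c(y)\langle\nu,y\rangle\qquad\text{with }c(y)>0.$$

Moreover, $s_{k+1}=\lambda_\parallel s_k+O(s_k^2+n_k^2)$. Fix $\lambda\in(\lambda_\parallel,\lambda_\perp)$. For large $k$ we get
$$|s_{k+1}|\le\lambda|s_k|+O(\lambda_\perp^{2k}),$$
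and hence $s_k=o(\lambda_\perp^k)$.

By (5.2), $\lambda_\perp^{-k}\big(G^k(m(2))-G^k(m(1))\big)$ therefore converges to a positive multiple of $\nu$. After applying $G^k$ with $k$ large, three successive points of $Y$ have the unique winners $1,2,1$ or $2,1,2$. This state is not ordered, a contradiction. □

For linear learning under (D), the finitely many inequalities (2.1)–(2.3) give a test of the kind sought in [8]: once they hold, the angle condition (1.3) holds at every node after every later update. We have not determined the best constant in (D), nor how the entrance time grows with $N$.
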